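# UNIVERSALITY OF TSENG SPLITTING FOR MONOTONE INCLUSION AND PSEUDOMONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We study the double inertial Tseng algorithm for a common solution of a monotone inclusion and a Lipschitz pseudomonotone variational inequality, without weak continuity assumptions. For every solvable affine monotone inclusion with nonclosed range in a separable Hilbert space, we construct a single variational inequality, with exactly one common solution, on which the algorithm is universal. For any admissible parameters, a suitable starting point makes the iterates weakly asymptotic, up to a change of time, to any prescribed bounded uniformly continuous curve in the solution set of the inclusion. The weak cluster sets of this one problem are exactly the nonempty weakly compact, weakly connected subsets of that solution set. We also characterize the solvable inclusions, affine or not, for which weak convergence is guaranteed whenever a common solution exists: either the inclusion has only one solution, or its bounded sequences with vanishing residual are relatively compact. In particular, a recent convergence theorem of Guan, Tang and Xie is false as stated.*

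**Keywords:** Tseng splitting, monotone inclusion, pseudomonotone variational inequality, weak cluster set, universality

**MSC2020:** 47H05, 47J20, 47J25, 65K15.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. A *weak continuum* is a nonempty set that is compact and connected in the weak topology. A mapping $F:H\to H$ is *pseudomonotone* if
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0,\qquad x,y\in H.$$
A possibly set-valued operator is *affine* if its graph is an affine subspace.

We consider two problems. The variational inequality asks for $u\in C$ with
$$\langle Fu,z-u\rangle\ge0\quad\text{for all }z\in C,\tag{1}$$
and its solution set is $VI(C,F)$. The monotone inclusion asks for $u\in H$ with
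$$0\in(A+B)u,\tag{2}$$
where $A$ is monotone and Lipschitz and $B$ is maximally monotone. Its solution set is $\Omega$.

Tseng [1] solved (2) by the weakly convergent iteration
$$y_n=(I+\lambda B)^{-1}(u_n-\lambda Au_n),\qquad u_{n+1}=y_n-\lambda(Ay_n-Au_n).$$
Inkrong and Cholamjiak [2] added two inertial terms and adaptive step sizes.

For pseudomonotone problems (1), the standard weak convergence theorems have an additional hypothesis. Ceng, Teboulle and Yao [3] assumed sequential weak-to-strong continuity of $F$. Vuong [4] weakened this to sequential weak continuity, and Boţ, Csetnek and Vuong [5] treated Tseng's method under the same hypothesis. Later work, such as [6], uses the condition
$$x_n\rightharpoonup x\ \Longrightarrow\ \|Fx\|\le\liminf_n\|Fx_n\|.\tag{3}$$

Guan, Tang and Xie [7] average a Tseng step for (1) with a Tseng step for (2). Their Theorem 3.1 asserts weak convergence to a common solution with no hypothesis of this kind. Its proof treats the sum of $F$ and the normal cone of $C$ as maximally monotone, which pseudomonotonicity does not justify. This raises the question of what the two problems together force the iterates to do.

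Elementary estimates show that the weak cluster set is a weak continuum in $\Omega$. We prove that, for ill-posed linear problems, there is no other restriction.

* Suppose that $H$ is separable, $A$ and $B$ are affine, $\Omega\ne\emptyset$, and the range of $A+B$ is not closed. Then **one** pair $(C,F)$ produces **every** weak continuum in $\Omega$ as the starting point varies, for every admissible choice of parameters (Theorem 3.1 and Corollary 3.1).
* For an arbitrary solvable inclusion (2), the assertion of [7] holds for all $(C,F)$ exactly when $\Omega$ is a singleton or all bounded sequences with vanishing residual are relatively compact (Theorem 3.2).

Several ingredients have precedents. Positive scalar multiples of skew operators are standard pseudomonotone examples [5, Example 2.1]. Transporting norm along an orthonormal sequence underlies the counterexamples to strong convergence in [8, 9, 10], where the iterates still converge weakly to a solution. The suppression of a slow rotation by a faster process is familiar from quantum Zeno dynamics [11], and related two-scale monotone flows are studied in [12]. Here that effect is used as a switch. The monotone steps turn individual rotations off, according to instructions stored in the starting point.

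## 2. Preliminaries

Put $M=A+B$ and $R=I-(I+M)^{-1}$. We call $\|Rx\|$ the *residual* of $x$.

**Lemma 2.1.** ([13]) *The operator $M$ is maximally monotone, and $R$ and $I-R$ are firmly nonexpansive. Moreover:*

(i) *$Rx\in M(x-Rx)$. If $m\in My$, then $m=R(y+m)$ and $\|Ry\|\le\|m\|$. Hence $\Omega=R^{-1}(0)$ and $\operatorname{ran}R=\operatorname{ran}M$.*

(ii) *If $x_n\rightharpoonup x$ and $Rx_n\to0$, then $x\in\Omega$.*

(iii) *If $x$ is a convex combination of points $x_i$ with $\|Rx_i\|\le\delta$ and $\|x_i-x_j\|\le d$, then $\|Rx\|\le\delta+\sqrt{d\delta}$.*

Part (iii) follows by averaging the inequalities $\|Rx-Rx_i\|^2\le\langle Rx-Rx_i,x-x_i\rangle$.

**Lemma 2.2.** ([13]) *Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+b_n)a_n+c_n$, with $\sum b_n,\sum c_n<\infty$. Then $a_n$ converges and $a_n\le e^{\sum b_j}(a_1+\sum c_j)$.*

**Lemma 2.3.** *Let $H$ be separable.*

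(i) *If $\{u_n\}$ is bounded and $u_{n+1}-u_n\to0$, its weak cluster set is a weak continuum.*

(ii) *Every weak continuum $W$ is the weak cluster set at infinity of a $1$-Lipschitz curve $\gamma:[0,\infty)\to\operatorname{conv}W$.*

*Proof.* For an orthonormal basis $\{f_i\}$, the norm $\|x\|_w=(\sum2^{-i}\langle x,f_i\rangle^2)^{1/2}$ induces the weak topology on bounded sets.

Part (i) is Ostrowski's classical argument. If the cluster set split into two nonempty disjoint compact sets, the sequence would cross the gap between them infinitely often with vanishing steps. It would then have a cluster point in the gap.

For (ii), connectedness gives, for every $j$, a finite closed chain in $W$ through a fixed base point that is $1/j$-dense and has steps at most $1/j$ in $\|\cdot\|_w$. Concatenate these chains and traverse the resulting polygon with speed at most one. ∎

**Lemma 2.4.** *Let $E$ be a closed subspace. If $x_n\rightharpoonup0$, $\|x_n\|\to1$ and $P_Ex_n\to0$, then some subsequence differs from an orthonormal sequence in $E^\perp$ by vectors tending to zero.*

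*Proof.* Apply the Gram–Schmidt process to a sufficiently sparse subsequence of $x_n-P_Ex_n$. ∎

**Lemma 2.5.** *Let $Q$ be an orthogonal projection of finite rank that vanishes on $\Omega$, and let $\omega>0$. For all sufficiently small $g>0$,*
$$\|Qx\|\le\omega+\sqrt{\omega/g}\,\|Rx\|\qquad(\|x\|\le2).$$

*Proof.* Otherwise there is a bounded sequence with $Rx_n\to0$ and $\|Qx_n\|>\omega$. By Lemma 2.1(ii), a subsequence converges weakly to a point of $\Omega$. Along it $Qx_n\to0$, a contradiction. ∎

For orthonormal vectors $b,h$, define the skew operator $S_{b,h}x=\langle b,x\rangle h-\langle h,x\rangle b$ and the reflection $Vy=y-2\langle b,y\rangle b$. Differentiation shows that, for $y\perp h$,
$$e^{-\psi S_{b,h}}y=\frac{1+\cos\psi}2\,y+\frac{1-\cos\psi}2\,Vy-\sin\psi\,\langle b,y\rangle h.\tag{4}$$

## 3. Main results

We use the hypotheses of [7].

**(C1)** $A:H\to H$ is monotone and $L_1$-Lipschitz, and $B$ is maximally monotone.

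**(C2)** $C$ is nonempty, closed and convex, and $F:H\to H$ is pseudomonotone and $L_2$-Lipschitz.

**(C3)** $\Omega\cap VI(C,F)\ne\emptyset$.

The *parameters* are $\mu,\rho\in(0,1)$, $\lambda_1,\xi_1>0$, nonnegative summable sequences $\{\alpha_n\},\{\beta_n\},\{\tau_n\}$, and a sequence $\{\theta_n\}$ in a compact subset of $(0,1)$. This includes all the choices allowed in [7].

**Algorithm 1.** ([7]) Choose $u_{-1},u_0,u_1\in H$. For $n\ge1$, perform the following steps. A quotient with zero denominator is read as $+\infty$.

*Step 1.* Set $w_n=u_n+\alpha_n(u_n-u_{n-1})+\beta_n(u_{n-1}-u_{n-2})$ and
$$y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\qquad \lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n+\tau_n\Big\}.$$

*Step 2.* Set
$$z_n=P_C(w_n-\xi_nFw_n),\qquad \xi_{n+1}=\min\Big\{\frac{\rho\|u_n-z_n\|}{\|Fu_n-Fz_n\|},\xi_n\Big\}.$$

*Step 3.* Set
$$u_{n+1}=\theta_n[y_n-\lambda_n(Ay_n-Aw_n)]+(1-\theta_n)[z_n-\xi_n(Fz_n-Fw_n)].$$

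Below, $K,c,c_0$ are positive constants depending only on the parameters and on $L_1,L_2$. The value of $K$ may change from line to line. Write
$$m_n=\lambda_n^{-1}(w_n-y_n)-Aw_n+Ay_n\in My_n,\qquad r_n=\|w_n-y_n\|+\|w_n-z_n\|,$$
$$d_n=\|u_n-u_{n-1}\|+\|u_{n-1}-u_{n-2}\|,\qquad \kappa_n=\alpha_n+\beta_n+|\lambda_{n+1}-\lambda_n|+|\xi_{n+1}-\xi_n|.$$

**Lemma 3.1.** *Assume* (C1)–(C3). *Then $c\le\lambda_n,\xi_n\le K$ and $\sum\kappa_n\le K$. For every $x\in C$,*
$$\|m_n\|+\|u_{n+1}-w_n\|+\|Rz_n\|\le Kr_n,\tag{5}$$
$$r_n\le K\big(\|u_n-x\|+d_n+\|Rx\|+\|x-P_C(x-\xi_nFx)\|\big),\tag{6}$$
$$\begin{aligned}\|u_{n+1}-x\|^2\le{}&\|u_n-x\|^2-c_0r_n^2+K\kappa_n(\|u_n-x\|+d_n+r_n)^2\\&-2\theta_n\lambda_n\langle m_n,y_n-x\rangle-2(1-\theta_n)\xi_n\langle Fz_n,z_n-x\rangle.\end{aligned}\tag{7}$$
*Consequently, $\|u_n-p\|$ converges for every common solution $p$, $\sum r_n^2<\infty$, $u_{n+1}-u_n\to0$ and $Ru_n\to0$. All weak cluster points of $\{u_n\}$ lie in $\Omega$.*

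*Proof.* The step size rules give $\lambda_n\ge\min\{\lambda_1,\mu/L_1\}$ and $\xi_n\ge\min\{\xi_1,\rho/L_2\}$. The sequence $\xi_n$ is nonincreasing, and the upward variation of $\lambda_n$ is at most $\sum\tau_n$. This proves the first assertions. Estimate (5) follows from Lipschitz continuity and Lemma 2.1(i).

We have $\|w_n-u_n\|\le\kappa_nd_n$. Also, $x'=x-Rx$ satisfies
$$x'=(I+\lambda_nB)^{-1}(x'-\lambda_nAx'+\lambda_nRx).$$
Nonexpansiveness of the resolvent and of $P_C$ now gives (6).

The first bracket in Step 3 equals $w_n-\lambda_nm_n$. Its squared distance from $x$ is
$$\|w_n-x\|^2-\|w_n-y_n\|^2+\lambda_n^2\|Aw_n-Ay_n\|^2-2\lambda_n\langle m_n,y_n-x\rangle.$$
By the same expansion and the projection inequality, the squared distance of the second bracket from $x$ is at most
$$\|w_n-x\|^2-\|w_n-z_n\|^2+\xi_n^2\|Fw_n-Fz_n\|^2-2\xi_n\langle Fz_n,z_n-x\rangle.$$
The step size rules imply
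$$\lambda_n\|Aw_n-Ay_n\|\le(\mu+K\kappa_n)\|w_n-y_n\|,$$
$$\xi_n\|Fw_n-Fz_n\|\le(\rho+K\kappa_n)\|w_n-z_n\|+K\kappa_nd_n.$$
Convexity of the squared norm yields (7).

For $x=p$, both inner products in (7) are nonnegative, and the last two terms in (6) vanish. Lemma 2.2, applied to $\max_{j\le n}\|u_j-p\|^2$, shows that $\{u_n\}$ is bounded. The error term in (7) is therefore summable. The remaining assertions follow from Lemma 2.2, (5) and Lemma 2.1(ii). ∎

We next give conditions under which the algorithm follows a prescribed path. Suppose that $0\in\Omega$. A *frame* consists of:

* a closed convex set $C\ni0$, a skew-adjoint operator $S$ with $\|S\|\le2$, and an orthonormal sequence $\{e_k\}$;
* consecutive intervals $I_k=[T_k,T_{k+1})$, with $T_1=0$ and $|I_k|\ge3$;
* positive nonincreasing sequences $\{g_k\},\{\omega_k\}$ and orthogonal projections $Q_k$ such that
$$g_k\le\omega_k,\qquad\omega_k(1+|I_k|)\le4^{1-k},\qquad \|Q_kx\|\le\omega_k+\sqrt{\omega_k/g_k}\,\|Rx\|\quad(\|x\|\le2).\tag{8}$$

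Put $\nu(t)=k$ on the first half of $I_k$ and $\nu(t)=k+1$ on the second half. A $1$-Lipschitz path $\tilde v:[0,T')\to C$ with $\|\tilde v\|\le2$ is *admissible* if the following hold on each $I_k\cap[0,T')$.

**(P1)** $\|R\tilde v(t)\|\le20\,\omega_kg_{k+1}$.

**(P2)** For almost every $t$ and all $z\in C$ with $\|z\|\le2$,
$$\langle\tilde v'(t)+S\tilde v(t),z-\tilde v(t)\rangle\ge-20\big(\|Q_{\nu(t)}z\|+\omega_k\big).$$

A *guide* is an admissible path $v$ on $[0,\infty)$ that also satisfies the following for $t\in I_k$.

**(P3)** $1\le\|v(t)\|\le1.1$, $\ \langle v(t),e_{\nu(t)}\rangle\ge0.49$, and $\langle v(t),e_l\rangle=0$ for $l\notin\{k,k+1\}$.

Let $G_l$ be $1$-Lipschitz functions on the unit sphere with $0<\inf G_l\le\sup G_l\le1/4$. Writing $\hat x=x/\|x\|$, define
$$\varphi(x)=\inf_{l\ge1}\Big\{G_l(\hat x)+\big(\tfrac13-\langle\hat x,e_l\rangle\big)_+\Big\},\qquad Fx=\varphi(x)Sx,\qquad F0=0.\tag{9}$$
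Since $\langle\hat x,e_l\rangle\to0$, we have $0<\varphi\le1$. The identity $\langle Sx,y-x\rangle=\langle Sy,y-x\rangle$ shows that $F$ is pseudomonotone. It is positively homogeneous, and it is $6$-Lipschitz because $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$. Thus (C2) and (C3) hold.

The *frame operator* $F_0=\varphi_0S$ is obtained by taking $G_l\equiv g_l$.

Suppose that $v$ is a guide, $t\in I_k$ and $\|x-v(t)\|\le1/20$. The positive part in (9) then vanishes for $l=\nu(t)$ and exceeds $1/4$ for $l\notin\{k,k+1\}$. Hence
$$\text{only }l=k,k+1\text{ affect }\varphi(x),\qquad\text{and}\qquad g_{k+1}\le\varphi_0(x)\le g_{\nu(t)}.\tag{10}$$

**Lemma 3.2.** *Let $v$ be a guide and apply Algorithm 1 to $F_0$. Let $k_0$ be sufficiently large, depending only on the parameters and $L_1$, and let $u_{-1},u_0,u_1$ lie within $2^{-k_0}$ of $v(T_{k_0})$. Then there are times $T_{k_0}=t_1<t_2<\cdots$, tending to infinity, with the following properties.*

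(a) *If $t_n\in I_k$, then $u_n,w_n,z_n$ lie within $1/20$ of $v(t_n)$, $r_n\le1$, and $cg_{k+1}\le t_{n+1}-t_n\le1$.*

(b) *There is a summable sequence $\eta_n\ge0$ such that every admissible path $\tilde v$ defined at $t_{n+1}$ satisfies*
$$\|u_{n+1}-\tilde v(t_{n+1})\|^2\le\|u_n-\tilde v(t_n)\|^2+\eta_n.$$

*Proof.* Put $\delta=2^{-k_0}$ and $t_{-1}=t_0=t_1=T_{k_0}$. Define
$$s_n=(1-\theta_n)\xi_n\varphi_0(z_n),\qquad t_{n+1}=t_n+s_n,\qquad D_n=\max\Big\{\delta,\max_{j\le n}\|u_j-v(t_j)\|\Big\}.$$
Assume inductively that $D_n\le\delta_0$ and that $s_j\le\xi_1\delta$ for $j<n$, where $\delta_0$ is a small constant. Let $t_n\in I_k$.

We have $d_n\le KD_n$. By (P1) and (10), both $\|Rv(t_n)\|$ and $\|F_0v(t_n)\|$ are at most $K\delta$. Hence (6) gives $r_n\le KD_n$. If $\delta_0$ is small enough, then $r_n\le1$ and $u_n,w_n,z_n$ lie within $1/40$ of $v(t_n)$. In particular $z_n\ne0$, and (10) gives $s_n\le\xi_1\delta\le1/40$. We can therefore apply (10) at every $t\in[t_n,t_{n+1}]$ and obtain
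$$cg_{k+1}\le s_n\le\xi_1g_{\nu(t)}.\tag{11}$$

Let $\tilde v$ be admissible and use (7) with $x=\tilde v(t_n)$. Monotonicity of $M$, together with $Rx\in M(x-Rx)$, (P1) and (11), gives
$$-\langle m_n,y_n-x\rangle\le K\|Rx\|\le K\omega_ks_n.\tag{12}$$
All integrals below are over $[t_n,t_{n+1}]$. Since $S$ is skew, the last term of (7) equals
$$-2s_n\langle Sx,z_n\rangle\le-2\int\langle S\tilde v,z_n-\tilde v\rangle\,dt+Ks_n^2.\tag{13}$$
By (5),
$$\|u_{n+1}-\tilde v(t_{n+1})\|^2-\|u_{n+1}-x\|^2\le-2\int\langle\tilde v',z_n-\tilde v\rangle\,dt+Ks_nr_n.\tag{14}$$

Set $\Lambda(t)=(\omega_{\nu(t)}/g_{\nu(t)})^{1/2}\ge1$. By (P2), (8) and (5), the right sides of (13) and (14) have sum at most
$$K\int(\omega_k+\Lambda r_n+s_n)\,dt\le c_0r_n^2+K\int(\omega_k+\Lambda^2s_n)\,dt\le c_0r_n^2+K\omega_ks_n.$$
Here we used Young's inequality and then (11). The term $c_0r_n^2$ cancels against (7). With (12), we get
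$$\|u_{n+1}-\tilde v(t_{n+1})\|^2\le\|u_n-\tilde v(t_n)\|^2+K\omega_ks_n+K\kappa_n\big(\|u_n-\tilde v(t_n)\|+D_n\big)^2.\tag{15}$$

For $\tilde v=v$, this implies $D_{n+1}^2\le(1+K\kappa_n)D_n^2+K\omega_ks_n$. The sum of the terms $\omega_ks_n$ over all steps taken so far is at most
$$\sum_{k\ge k_0}\omega_k(1+|I_k|)\le6\delta^2.$$
Lemma 2.2 gives $D_{n+1}\le K\delta$, which closes the induction for large $k_0$.

This proves (a). By (11), the times leave every $I_k$, so $t_n\to\infty$. Finally, (15) gives (b) with $\eta_n=K(\omega_ks_n+\kappa_n)$. ∎

We now construct the universal problem. Assume that $H$ is separable, $A$ and $B$ are affine, $\operatorname{ran}M$ is not closed, and $p\in\Omega$. Translate $p$ to $0$ and replace $(A,B)$ by $(A-A0,B+A0)$. This replacement does not change the iterates, and it makes both operators linear. Then $R$ is a bounded linear operator with kernel $E=\Omega$ and nonclosed range.

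There are unit vectors in $E^\perp$ along which $R$ tends to zero. They are weakly null by Lemma 2.1(ii). By Lemma 2.4 we may take them orthonormal. Split this orthonormal sequence into two infinite families.

Put $\varepsilon_j=2^{-j^2}$, $\Pi_0=0$ and $\chi_0=\varepsilon_4$. For $i=1,2,\dots$, choose a new vector $h_{3i-2}$ from the first family with
$$\|Rh_{3i-2}\|\le\varepsilon_{3i+1}\chi_{i-1}.\tag{16}$$
Let $\Pi_i$ be the projection onto $\operatorname{span}\{h_1,h_4,\dots,h_{3i-2}\}$. Using Lemma 2.5, choose $0<\chi_i\le\min\{\chi_{i-1},\varepsilon_{3i+4}\}$ with
$$\|\Pi_ix\|\le\varepsilon_{3i+4}+\sqrt{\varepsilon_{3i+4}/\chi_i}\,\|Rx\|\qquad(\|x\|\le2).\tag{17}$$
These two conditions form the switch. When $\varphi=\chi_{i-1}$, the monotone steps have too little time to damp motion along $h_{3i-2}$. When $\varphi\le\chi_i$, they suppress it.

From the second family choose distinct vectors $h_{3i-1},h_{3i},e_{2i-1},e_{2i},o_i$, $i\ge1$, so that each of the five vectors with index $i$ satisfies
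$$\|Rx\|^{1/2}\le2^{-i}\varepsilon_{3i+1}\chi_{i+1}^2.\tag{18}$$

Fix an orthonormal basis of $E$. Let $\mathcal D$ be the set of finite rational combinations of basis vectors with norm less than $1/10$. Let $\{(a_i,a_i')\}$ list every element of $\mathcal D\times\mathcal D$ infinitely often. Put $\ell(x)=\sqrt{1-\|x\|^2}$, so that $\ell\ge0.99$ on $\mathcal D$.

Let $b_{3i-2},b_{3i-1},b_{3i}$ be the unit vectors in the respective directions
$$a_i'+\ell(a_i')e_{2i}-a_i-\ell(a_i)e_{2i-1},\qquad e_{2i}-e_{2i-1},\qquad e_{2i+1}-e_{2i}.$$
Define
$$S_j=S_{b_j,h_j},\qquad S=\sum_{j\ge1}\varepsilon_jS_j,\qquad C=\{x:\langle x,h_j\rangle\ge0\text{ for all }j\}.\tag{19}$$
The *universal operator* $F$ is given by (9) with
$$G_{2i-1}(x)=G_{2i}(x)=\min\big\{\chi_{i-1},\max\{\chi_i,\langle x,o_i\rangle\}\big\}.\tag{20}$$
Neither $C$ nor $F$ depends on the parameters.

A *program* consists of points $x_k\in\mathcal D$ and digits $\iota_i\in\{0,1\}$ such that $x_{2i+1}=x_{2i}$ and
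$$x_{2i}=x_{2i-1}\ \text{ if }\iota_i=0,\qquad (x_{2i-1},x_{2i})=(a_i,a_i')\ \text{ if }\iota_i=1.$$
Thus a program accepts or declines the $i$th move. By waiting, it can carry out any prescribed sequence of moves in $\mathcal D$.

For a given program, put $j(2i-1)=3i-1-\iota_i$ and $j(2i)=3i$. For $k\in\{2i-1,2i\}$ set
$$|I_k|=\pi/\varepsilon_{j(k)},\qquad\omega_k=\varepsilon_{j(k)+1},\qquad g_k=\chi_{i-\iota_i},\qquad Q_k=\Pi_{i-\iota_i}.$$
The sequence $i-\iota_i$ is nondecreasing, $j(k)\ge k$, and $\omega_k\ge\varepsilon_{3i+1}\ge\varepsilon_{3(i-\iota_i)+4}$. With (17), these facts show that the data form a frame.

The unit vectors $v_k=x_k+\ell(x_k)e_k$ satisfy
$$b_{j(k)}=\frac{v_{k+1}-v_k}{\|v_{k+1}-v_k\|},\qquad1\le\|v_{k+1}-v_k\|\le2.$$
Let $V_k$ be the reflection along $b_{j(k)}$, so that $V_kv_k=v_{k+1}$. Define
$$Y_k=E\oplus\overline{\operatorname{span}}\{e_l:l\ge k\},\qquad U_1=I,\quad U_{k+1}=V_kU_k,\qquad Z_k=U_k^{-1}Y_k.$$
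Since $V_kY_{k+1}\subset Y_k$, the subspaces $Z_k\subset Y_1$ decrease. All of them contain $v_1$.

For $t\in I_k$, define an isometry $U(t):Y_1\to H$ by
$$U(t)=e^{-\psi S_{j(k)}}U_k,\qquad\psi=\varepsilon_{j(k)}(t-T_k).$$
By (4), it depends continuously on $t$.

**Lemma 3.3.** *For every program, $v(t)=U(t)v_1$ is a guide. If $q\in Z_{N+1}$ and $\|q\|\le1/10$, then $\tilde v(t)=U(t)(v_1+q)$ is admissible on $[0,T_{N+1})$.*

*Proof.* Property (P3) follows from (4). It remains to prove the second assertion, which includes $q=0$.

Fix $k\le N$ and put $i=\lceil k/2\rceil$ and $y=U_k(v_1+q)$. Then $y\in Y_k$, $V_ky\in Y_{k+1}$ and $\|y-v_k\|\le1/10$. In particular $\langle b_{j(k)},y\rangle<0$ and $\langle y,e_k\rangle>0$. By (4), on $I_k$ we have
$$\tilde v\in C\cap(Y_k\oplus\mathbb Rh_{j(k)}),\qquad\langle\tilde v,e_k\rangle\ge0,\qquad\tilde v'=-\varepsilon_{j(k)}S_{j(k)}\tilde v.\tag{21}$$
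The required norm and Lipschitz bounds follow.

If $j(k)=3i-2$, then $g_{k+1}=\chi_{i-1}$. In every case $g_{k+1}\ge\chi_{i+1}$. Hence (16) and (18) give
$$\|R\tilde v\|\le2\Big(\|Rh_{j(k)}\|+\sum_{l\ge k}\|Re_l\|\Big)\le10\,\omega_kg_{k+1}.$$
This proves (P1).

For (P2), write $\tilde v'+S\tilde v=\sum_{j\ne j(k)}\varepsilon_jS_j\tilde v$. The terms with $j>j(k)$ contribute at least $-16\omega_k$ in total. A term with $j<j(k)$ contributes
$$\varepsilon_j\langle b_j,\tilde v\rangle\langle h_j,z\rangle,\qquad\text{where }\langle h_j,z\rangle\ge0.$$
There are three cases.

* If $j\not\equiv1\pmod3$, then $b_j=(e_{l+1}-e_l)/\sqrt2$ for some $l<k$. The contribution is nonnegative by (21).
* The terms with $h_j\in\operatorname{ran}Q_{\nu(t)}$ contribute at least $-2\|Q_{\nu(t)}z\|$ in total.
* The only remaining possibility is that $k=2i$, $j=3i-2$ and $t$ lies in the first half of $I_k$. Then $\langle b_j,v(t)\rangle\ge(0.99\cdot0.49-0.02)/2>1/10$. Hence $\langle b_j,\tilde v\rangle\ge0$.

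This proves (P2). ∎

Lemma 3.2 keeps the error small, but does not make it tend to zero. To remove the error, we insert small excursions into the program.

**Lemma 3.4.** *Let $\gamma:[0,\infty)\to E$ be uniformly continuous, with $\sup\|\gamma\|<1/20$. There are a program and a nondecreasing sequence $\bar\sigma_k\to\infty$ such that*
$$\bar\sigma_{k+1}-\bar\sigma_k\to0,\qquad x_k-\gamma(\bar\sigma_k)\to0,\qquad x_{k+1}-x_k\to0,\qquad\bigcap_kZ_k=\mathbb Rv_1.$$

*Proof.* Identify each space $E\oplus\mathbb Re_k$ with $E\times\mathbb R$. For $\zeta=(y,s)$ in the $k$th space,
$$V_k\zeta=\zeta+a(\zeta)(v_{k+1}-v_k),\qquad a(\zeta)=-\frac{2\langle v_{k+1}-v_k,\zeta\rangle}{\|v_{k+1}-v_k\|^2},\qquad a(v_k)=1.$$
Thus $\mathcal L_k=P_{Y_{k+1}}V_k$ acts by
$$\begin{gathered}\mathcal L_k\zeta=\big(y+a(\zeta)(x_{k+1}-x_k),\ a(\zeta)\ell(x_{k+1})\big),\\ \|\zeta\|^2-\|\mathcal L_k\zeta\|^2=\big(s-a(\zeta)\ell(x_k)\big)^2.\end{gathered}\tag{22}$$
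This linear contraction depends only on $(x_k,x_{k+1})$. It maps $v_k^\perp$ into $v_{k+1}^\perp$, and it is the identity when $x_{k+1}=x_k$. Waiting therefore has no effect on products of these maps.

Consider an excursion $x\to x+\Delta\to x$ that preserves the norm of $\zeta=(y,s)$. By (22), the coefficient $a$ equals $s/\ell(x)$ in both moves, so the excursion fixes $\zeta$. For the first move, linearity of $a$ and $a(v_k)=1$ also give
$$\langle\Delta,\ y-sx/\ell(x)\rangle=0.\tag{23}$$

Choose $p_i\in\mathcal D$ with $\|p_i\|<1/20$ and $p_i-\gamma(\sqrt i)\to0$. Choose increasing subspaces $E_i\ni p_i$, each spanned by finitely many basis vectors, whose union is dense in $E$. A *cycle* at $p_i$ consists of the excursions with $\Delta=f/(20i)$, where $f$ runs through the basis vectors of $E_i$.

By (23), a cycle preserves the norm of $\zeta\in E_i\times\mathbb R$ only if $\zeta$ is a multiple of $(p_i,\ell(p_i))$. On the orthogonal complement of that vector in the finite-dimensional space $E_i\times\mathbb R$, the cycle therefore has norm less than one.

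Let block $i$ of the program repeat this cycle until the corresponding power has norm at most $1/2$, and then move to $p_{i+1}$. Put $\bar\sigma_k=\sqrt i$ during block $i$. The three limits follow from the uniform continuity of $\gamma$.

Since $V_k$ fixes $Y_k^\perp$, we have $P_{Y_{k+1}}U_{k+1}=\mathcal L_kP_{Y_k}U_k$. Let $y\perp v_1$ be a finite combination of basis vectors of $E$ and vectors $e_l$. At the start of every sufficiently late block $i$, the vector $P_{Y_k}U_ky$ belongs to $(E_i\oplus\mathbb Re_k)\cap v_k^\perp$. That block at least halves its norm. Hence
$$\|P_{Z_k}y\|=\|P_{Y_k}U_ky\|\to0.$$
Such vectors $y$ are dense in $Y_1\cap v_1^\perp$, which proves the last assertion. ∎

**Theorem 3.1.** *Let $H$ be separable. Suppose that* (C1) *holds, $A$ and $B$ are affine, $\operatorname{ran}(A+B)$ is not closed, and $p\in\Omega$. There is a pair $(C,F)$ satisfying* (C2)*, with $\Omega\cap VI(C,F)=\{p\}$, that has the following property.*

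*For every choice of parameters and every bounded uniformly continuous curve $\gamma:[0,\infty)\to\Omega$, there is a starting point $u_{-1}=u_0=u_1$ for which Algorithm 1 satisfies*
$$P_\Omega u_n-\gamma(\sigma_n)\to0,\qquad u_n-\gamma(\sigma_n)\rightharpoonup0,$$
*where $\{\sigma_n\}$ is nondecreasing, $\sigma_n\to\infty$ and $\sigma_{n+1}-\sigma_n\to0$.*

*Proof.* Normalize $p=0$ as above, and take the pair defined by (19) and (20).

If $x\in E$ solves (1), testing with $z=x+h_{3i-2}$ gives $\langle a_i'-a_i,x\rangle\ge0$ for all $i$. This forces $x=0$, so the common solution is unique.

Since $A$ and $B$ are linear, $C$ is a cone and $F$ is positively homogeneous, multiplying the starting point by a positive number multiplies every iterate by that number. We may therefore assume that $\sup\|\gamma\|<1/20$. For the same reason, it suffices to obtain the conclusion with $a\gamma$ in place of $\gamma$, for some $a>0$.

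Take the program of Lemma 3.4, with its frame operator $F_0$ and guide $v$. For large $i_0$, put $k_0=2i_0-1$ and
$$u_{-1}=u_0=u_1=v_{k_0}+\sum_{i\ge i_0}4(2\iota_i-1)\chi_{i-1}o_i.$$
The sum has norm at most $8\varepsilon_{3i_0+1}<2^{-k_0}$. Hence Lemma 3.2 applies to the sequence generated with $F_0$.

*First, we show that the universal operator $F$ generates the same sequence.* The range of $S$ is orthogonal to $o_i$, and $P_C$ does not change the $o_i$-coordinate. Thus $\langle z_n,o_i\rangle=\langle w_n,o_i\rangle$, and the numbers $\zeta_n=\langle u_n-u_{n-1},o_i\rangle$ satisfy
$$\zeta_0=\zeta_1=0,\qquad\zeta_{n+1}=\alpha_n\zeta_n+\beta_n\zeta_{n-1}-\theta_n\lambda_n\langle m_n,o_i\rangle.$$
Since $\|I-R^*\|\le1$, we have $\|R^*o_i\|^2\le2\langle Ro_i,o_i\rangle$. By Lemma 2.1(i), Lemma 3.2(a) and (5),
$$|\langle m_n,o_i\rangle|=|\langle y_n+m_n,R^*o_i\rangle|\le K\|Ro_i\|^{1/2}.$$
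Because $\prod(1+\alpha_n+\beta_n)<\infty$, induction gives $|\zeta_n|\le K\|Ro_i\|^{1/2}$.

We have $T_{2i+1}\le2\pi/\varepsilon_{3i}$. By Lemma 3.2(a), at most $K/(\varepsilon_{3i}\chi_{i+1})$ indices satisfy $t_n<T_{2i+1}$. For these indices, for $i\ge i_0$ and for $x\in\{u_n,w_n,z_n\}$, estimate (18) gives
$$\big|\langle x,o_i\rangle-4(2\iota_i-1)\chi_{i-1}\big|\le K2^{-i}\chi_{i+1}\le\chi_{i-1},$$
provided $i_0$ is large. Since $\|x\|\le2$, (20) yields $G_{2i-1}(\hat x)=G_{2i}(\hat x)=\chi_{i-\iota_i}$.

In particular, $G_k(\hat x)=g_k$ and $G_{k+1}(\hat x)=g_{k+1}$ when $t_n\in I_k$. By (10), $F$ and $F_0$ agree at $u_n,w_n,z_n$. These are the only points at which the algorithm evaluates the operator, so the two sequences coincide.

*Next, we determine the asymptotic behavior.* By Lemma 3.2(b), the numbers $\delta_n=\|u_n-v(t_n)\|^2$ converge. Let $n_0\le n$ and $t_n\in I_k$, and let $q\in Z_{k+1}$ with $\|q\|\le1$. By Lemma 3.3, we may apply Lemma 3.2(b) to both paths $U(t)(v_1\pm q/10)$. Summing from $n_0$ to $n-1$ and expanding the squares, we obtain
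$$\big|\langle u_n,U(t_n)q\rangle-\langle u_{n_0},U(t_{n_0})q\rangle\big|\le5\Big(\delta_{n_0}-\delta_n+\sum_{j\ge n_0}\eta_j\Big).\tag{24}$$
The right side tends to zero as $n_0\to\infty$, uniformly in $n\ge n_0$.

Taking $q=v_1$ shows that $\langle u_n,v(t_n)\rangle$ has a limit $a$. By Lemma 3.2(a), $a\ge19/20$.

By Lemma 3.4, the projections onto the decreasing subspaces $Z_{k+1}\cap v_1^\perp$ tend strongly to zero. For fixed $n_0$, the second inner product in (24) therefore tends to zero as $n\to\infty$, uniformly over the unit ball of that subspace. Letting $n_0\to\infty$ afterwards gives
$$\sup_{q\in Z_{k+1},\ \|q\|\le1}\big|\langle u_n,U(t_n)q\rangle-a\langle q,v_1\rangle\big|\to0,\tag{25}$$
where $k=k(n)$ is determined by $t_n\in I_k$.

For a unit vector $f\in E$, take $q=U_{k+1}^{-1}f$. Then $\langle q,v_1\rangle=\langle f,x_{k+1}\rangle$. Formula (4) gives
$$\|U(t_n)q-f\|\le3|\langle b_{j(k)},f\rangle|\le3\|x_{k+1}-x_k\|\to0.$$
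Thus (25) implies $P_Eu_n-ax_{k(n)}\to0$.

Put $\sigma_n=\bar\sigma_{k(n)}$. Since $k(n+1)-k(n)\le1$, this sequence has the stated properties, and $P_Eu_n-a\gamma(\sigma_n)\to0$. Finally, all weak cluster points of $\{u_n\}$ lie in $E$, so $u_n-P_Eu_n\rightharpoonup0$. ∎

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, take the pair $(C,F)$ constructed there and fix any parameters. A set $W$ is the weak cluster set of a sequence generated by Algorithm 1 if and only if $W$ is a weak continuum contained in $\Omega$.*

*Proof.* Necessity follows from Lemma 3.1 and Lemma 2.3(i). For sufficiency, apply Theorem 3.1 to the curve of Lemma 2.3(ii). That curve is Lipschitz and $\sigma_{n+1}-\sigma_n\to0$, so $\{\gamma(\sigma_n)\}$ also has weak cluster set $W$. ∎

Lemma 3.2 does not require linearity. It therefore also determines exactly when the assertion of [7] is valid.

**Theorem 3.2.** *Let $H$ be any real Hilbert space. Assume* (C1) *and $\Omega\ne\emptyset$, and fix the parameters. The following are equivalent.*

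(a) *For every pair $(C,F)$ satisfying* (C2) *and* (C3)*, and for all starting points, Algorithm 1 converges weakly to a common solution.*

(b) *Either $\Omega$ is a singleton, or every bounded sequence $\{x_n\}$ with $Rx_n\to0$ has a strongly convergent subsequence.*

*If* (b) *fails, there is one pair $(C,F)$ satisfying* (C2) *and* (C3) *such that, for every choice of parameters, a nonempty open set of starting triples produces sequences with no weak cluster point in $VI(C,F)$.*

*Proof.* If $\Omega$ is a singleton, (a) follows from Lemma 3.1. Under the second alternative in (b), $\{u_n\}$ has a strong cluster point $u\in\Omega$. Since $w_n-u_n\to0$, $r_n\to0$ and $\xi_n\to\xi>0$, we get $u=P_C(u-\xi Fu)$. Thus $u$ is a common solution, and Lemma 3.1 gives $u_n\to u$.

Suppose now that (b) fails. There is a sequence with $Rx_n\to0$, $x_n\rightharpoonup q\in\Omega$ and $\|x_n-q\|\to d>0$. If the convex set $\Omega$ lies in a line, choose a nondegenerate segment in it. Otherwise choose a two-dimensional disc in it. Let $q'$ be the center of the chosen set.

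Translations and dilations of the problem carry iterates to iterates. We may therefore assume that $q+q'=0$, that $d\ge4$, and that the segment or disc has radius at least one. In particular $0\in\Omega$.

In the disc case, let $f_1,f_2$ be orthonormal directions of the disc. In the line case, let $f_1$ be a unit direction of the line and let $f_2\perp f_1$ be a unit vector. Put $E=\operatorname{span}\{f_1,f_2\}$ and $J=S_{f_1,f_2}$. Define

* $x(t)=e^{-tJ}f_1/10$ and $Q_k=0$ in the disc case;
* $x(t)=f_1/10$ and $Q_k=P_{\mathbb Rf_2}$ in the line case.

Take $|I_k|=\pi/\varepsilon_k$ and $\omega_k=\varepsilon_{k+1}$. By Lemma 2.5, choose a nonincreasing sequence $\{g_k\}$ satisfying (8).

Lemma 2.4, applied to $(x_n-q)/d$, gives an orthonormal sequence of vectors $e\in E^\perp$ along which $R(q+de)\to0$. We shall select distinct vectors $e_k,h_k$ from it. With $b_k=(e_{k+1}-e_k)/\sqrt2$, put
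$$S=J+\sum_k\varepsilon_kS_{b_k,h_k},\qquad C=\{z:\langle z,h_k\rangle\ge0\text{ for all }k\}.$$
For $t\in I_k$ and $\psi=\varepsilon_k(t-T_k)$, let $v(t)=x(t)+y(t)$, where
$$y(t)=\frac{1+\cos\psi}2e_k+\frac{1-\cos\psi}2e_{k+1}+\frac{\sin\psi}{\sqrt2}h_k.$$

We have $v=\frac12(q'+2x)+\frac12(q+2y)$. The point $q'+2x$ belongs to $\Omega$, and $q+2y$ is a convex combination of $q$, $q+de_k$, $q+de_{k+1}$ and $q+dh_k$. By Lemma 2.1(iii), property (P1) holds if the vectors are selected far enough along the sequence.

For (P2), the vector $x'+Jx$ is $0$ or $f_2/10$, and it contributes at least $-\|Q_{\nu(t)}z\|$. The terms with $j<k$ are nonnegative because $\langle b_j,v\rangle\ge0$ and $\langle h_j,v\rangle=0$. Those with $j>k$ contribute at least $-16\omega_k$. Property (P3) is immediate, so $v$ is a guide.

Let $F$ be the frame operator. By Lemma 3.2, a nonempty open set of starting triples gives $\|P_Eu_n\|\ge1/20$ for all $n$. Since $E$ is finite-dimensional, every weak cluster point $u$ satisfies $P_Eu\ne0$. Hence $P_EFu=\varphi_0(u)Ju\ne0$. As $C+E=C$, the point $u$ does not solve (1). ∎

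**Remark 3.1.** These results compare with earlier work as follows.

(i) Theorem 3.1 of [7] is false in every infinite-dimensional Hilbert space, since (b) fails for $A=B=0$. It is true in finite dimensions, where (b) always holds.

(ii) Theorem 3.1 applies to every solvable least squares problem $Ax=N^*(Nx-b)$, $B=0$, on a separable space with $N$ compact and of infinite rank. On one fixed problem, the iterates can converge weakly to any prescribed point of $\Omega$, although only $p$ is a common solution. Cesàro averaging cannot correct such a limit.

(iii) There is no conflict with [3, 4, 5, 6]. For the universal operator and small nonzero $x\in E$, we have $x+e_k\rightharpoonup x$ and $F(x+e_k)\to0$, whereas $Fx\ne0$. So (3) fails. This is due only to the scalar factor $\varphi$: the variational inequality has the same solutions as the monotone linear complementarity problem for the compact operator $S$.

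## 4. Conclusions

For a solvable affine inclusion with nonclosed range in a separable Hilbert space, one Lipschitz pseudomonotone variational inequality makes the double inertial Tseng algorithm realize every weak continuum in $\Omega$ as a cluster set. No admissible choice of inertia, weights or step size parameters prevents this. For general solvable inclusions, weak convergence is guaranteed for all compatible variational inequalities exactly under the uniqueness or compactness condition of Theorem 3.2. We have not classified the possible cluster sets for nonlinear inclusions, or for affine inclusions with closed range and infinite-dimensional solution set.
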